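# What the two reproducing kernels of Kalman smoothing determine: friction reversal, symmetric spaces and Lax pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian smoothing problem carries two reproducing kernels, a forward one for trajectories and a backward one for information vectors. Neither determines the model. We ask whether the two together do. We answer for all finite-dimensional time-varying models with integrable coefficients whose kernels are invertible on the diagonal inside the time interval. The pair determines the drift, the noise and information intensities, and both boundary matrices, with one exception. If the model has an independent component made of a lossless system with matched friction and matched boundary data, the sign of this friction is invisible. The set of models sharing both kernels is always a product of compact symmetric spaces from the ten families of Bott periodicity, and every such product occurs. In dimension $n$ it contains at most $2^n$ models up to a change of coordinates. We then suppose that only the kernels of the signal and of the plant noise are known. Under a rank condition, they determine the model up to coordinates among systems of the same dimension, unless its Hamiltonian system has a Lax pair with spectral parameter. This exception is not generic, but it occurs for oscillators with elliptic coefficients.

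## 1 INTRODUCTION

**Context.** Aubin-Frankowski and Bensoussan (2022) attach two matrix-valued kernels to a partially observed linear stochastic differential equation (SDE). The kernel $K$ reproduces a Hilbert space of forward trajectories and is the covariance of the smoothing error. The kernel $\Lambda$ reproduces a space of backward information vectors and extends the Gramian of observability. Their work continues a program in which a linear-quadratic problem is handled through its kernel rather than through its coefficients (Aubin-Frankowski, 2021).

It is then natural to ask what is lost in passing from the coefficients to the kernels. One kernel loses a great deal. The error covariance $K$ is also the prior covariance of another SDE, so it does not even tell whether anything was observed. The problem becomes interesting when both kernels are given. We ask which pairs $(K,\Lambda)$ come from a model, and from which models.

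**Main results.** We call a model regular if $K(t,t)$ and $\Lambda(t,t)$ are invertible inside the time interval. The coefficients need only be integrable, and the noise and information intensities may be singular. For regular models we obtain the following.

- Theorem 2 characterizes the pairs of kernels that occur.
- Theorem 3 shows that the pair determines the model unless the latter splits off an explicit "friction block". In particular, uniqueness holds in the usual smoothing problem, which has no terminal weight.
- Theorem 6 identifies the models having given kernels with the odd self-adjoint square roots of one element in a graded algebra built from these kernels.
- Theorem 7 deduces that they form a product of classical compact symmetric spaces, that all products from the ten families occur, and that the sharp bound on their number up to coordinates is $2^n$.

The kernels $K$ and $\Lambda$ refer to state coordinates, so we also study their compressions to the observed signal and to the plant noise. Under a rank condition, Theorem 8 shows that two inequivalent systems of the same dimension can share these only if a Lax equation has a nontrivial solution. This is impossible on an open dense set of coefficients. For smooth scalar second-order equations, Proposition 9 reduces the obstruction to Duffing's equation.

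**Related work.** The Markov description of the smoothing error goes back to Bello et al. (1986), and was proved without invertibility assumptions by Kurisaki (2026). The models compatible with a single covariance are the subject of stochastic realization theory (Lindquist and Picci, 2015). Inverse filtering recovers a model from a sequence of filtering distributions (Mattila et al., 2020). In inverse linear-quadratic control, initiated by Kalman (1964), the closest results allow for unknown time-invariant dynamics (Geadah et al., 2025; Yu and Ni, 2026). To the best of our knowledge, the inverse problem for the pair $(K,\Lambda)$ has not been considered.

Several of our tools are borrowed. Lemma 1 collects classical Riccati identities, including the two-filter formula (Kailath et al., 2000). The spectrum of the product of the two Riccati solutions was introduced as an invariant by Jonckheere and Silverman (1983), and its special behavior for passive systems was studied by Opdenacker and Jonckheere (1985). The passage from graded real algebras to ten symmetric spaces is classical (Wall, 1964; Karoubi, 1978). Our friction plays the part of the mass term of a Dirac operator in Kitaev (2009). Finally, it is known in supersymmetric quantum mechanics that two intertwiners between the same operators produce a hidden symmetry of Lax type (Andrianov and Sokolov, 2003; Correa et al., 2008). Section 5 carries this idea over to state-space systems.

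Section 2 states the problem and describes the admissible pairs. Section 3 settles uniqueness, and Section 4 identifies the set of all solutions. Section 5 treats the signal and noise kernels, and Section 6 summarizes the results. Two constructions are deferred to the Appendix.

## 2 THE INVERSE PROBLEM FOR THE TWO KERNELS

### 2.1 STATEMENT OF THE PROBLEM

Consider on $[t_0,T]$ the system
$$dx=F(t)x\,dt+G(t)\,dw,\qquad dy=H(t)x\,dt+db,\qquad x(t_0)\sim\mathcal N(0,\Pi_0),$$
with $x(t)\in\mathbb R^n$, $F\in L^1$ and $G,H\in L^2$. The Wiener processes are standard, their covariances having been absorbed in $G$ and $H$, and $x(t_0),w,b$ are independent. A terminal weight $\Sigma_T$ accounts for further information on $x(T)$, such as that brought by observations after $T$. A star denotes transposition and a prime the time derivative.

The kernels depend on $G,H$ only through $B=GG^*$ and $M=H^*H$. We therefore call **model** a tuple
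$$\mathfrak m=(F,B,M,\Pi_0,\Sigma_T),\qquad F,B,M\in L^1(t_0,T;\mathbb R^{n\times n}),\qquad B,M,\Pi_0,\Sigma_T\succeq0 .$$
Its two Riccati equations
$$\begin{aligned}\Pi'&=F\Pi+\Pi F^*-\Pi M\Pi+B,&\Pi(t_0)&=\Pi_0,\\-\Sigma'&=\Sigma F+F^*\Sigma-\Sigma B\Sigma+M,&\Sigma(T)&=\Sigma_T\end{aligned}\tag{2.1}$$
have unique solutions on $[t_0,T]$, which are positive semidefinite. Set
$$A=F-B\Sigma,\qquad C=F-\Pi M,\qquad D=I+\Pi\Sigma ,$$
and let $\Phi_A,\Phi_C$ be the transition matrices of $A,C$. The matrix $D$ is invertible. The kernels of Aubin-Frankowski and Bensoussan (2022, Section 3) are
$$\begin{aligned}K(s,t)&=\Phi_A(s,t_0)D(t_0)^{-1}\Pi_0\Phi_A(t,t_0)^*+\int_{t_0}^{\min(s,t)}\Phi_A(s,r)B(r)\Phi_A(t,r)^*dr,\\ \Lambda(s,t)&=\Phi_C(T,s)^*\Sigma_TD(T)^{-1}\Phi_C(T,t)+\int_{\max(s,t)}^{T}\Phi_C(r,s)^*M(r)\Phi_C(r,t)\,dr .\end{aligned}\tag{2.2}$$

**Definition 1.** A model is *regular* if $P(t):=K(t,t)$ and $S(t):=\Lambda(t,t)$ are invertible on $\mathscr T:=(t_0,T)$. The *fiber* $\mathfrak F(\mathfrak m)$ is the set of all models having the same two kernels as $\mathfrak m$.

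By Lemma 1 below, regularity means that $\Pi,\Sigma\succ0$ on $\mathscr T$. It holds if $\Pi_0,\Sigma_T\succ0$. It also holds, whatever the boundary matrices, for time-invariant controllable and observable systems. Some such condition is needed: if $B,M,\Pi_0,\Sigma_T$ vanish, both kernels vanish for every $F$.

A **change of coordinates** is an absolutely continuous map $J:[t_0,T]\to GL_n(\mathbb R)$, acting by
$$F\mapsto JFJ^{-1}+J'J^{-1},\quad (B,\Pi)\mapsto(JBJ^*,J\Pi J^*),\quad (M,\Sigma)\mapsto(J^{-*}MJ^{-1},J^{-*}\Sigma J^{-1}).$$
The kernels become $J(s)K(s,t)J(t)^*$ and $J(s)^{-*}\Lambda(s,t)J(t)^{-1}$.

### 2.2 WHAT CAN BE READ FROM THE KERNELS

**Lemma 1.** *For every model and all $s\ge t$,*
$$K(s,t)=\Phi_A(s,t)P(t),\qquad\Lambda(s,t)=S(s)\Phi_C(s,t),\tag{2.3}$$
$$P'=AP+PA^*+B,\qquad -S'=C^*S+SC+M,\tag{2.4}$$
$$P=D^{-1}\Pi,\qquad S=\Sigma D^{-1},\qquad D(s)\Phi_A(s,t)=\Phi_C(s,t)D(t).\tag{2.5}$$

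*Proof.* Formulas (2.3) and (2.4) follow directly from (2.2). The Riccati equations can be rewritten as
$$\Pi'=C\Pi+\Pi A^*+DB,\qquad-\Sigma'=\Sigma A+C^*\Sigma+MD .\tag{2.6}$$
They also give
$$D'=F\Pi\Sigma-\Pi M\Pi\Sigma+B\Sigma-\Pi\Sigma F+\Pi\Sigma B\Sigma-\Pi M=CD-DA,$$
which is the last identity of (2.5). It follows that $D^{-1}\Pi$ and $\Sigma D^{-1}$ solve (2.4). They agree with $P$ at $t_0$ and with $S$ at $T$ respectively, hence everywhere. ∎

For a regular model, the kernels thus determine $P,S,A,C,B,M$, and on $\mathscr T$
$$P^{-1}=\Pi^{-1}+\Sigma,\qquad S^{-1}=\Sigma^{-1}+\Pi .\tag{2.7}$$
The remaining unknowns are $F$, $\Pi_0$ and $\Sigma_T$.

**Remark** (One kernel is not enough). The unobserved model $(A,B,0,P(t_0),0)$ has the same $K$ as $\mathfrak m$. The noiseless model $(C,0,M,0,S(T))$ has the same $\Lambda$.

### 2.3 WHICH PAIRS COME FROM A MODEL

Call *Markov pair* two kernels with Hermitian symmetry of the form (2.3), subject to the following conditions. The matrices $A,C$ are integrable. The matrices $P,S$ are absolutely continuous on $[t_0,T]$ and positive definite on $\mathscr T$. The matrices $B,M$ defined by (2.4) are positive semidefinite. These are the covariances of a forward and of a backward linear SDE, a priori unrelated.

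**Theorem 2.** *Let $(K,\Lambda)$ be a Markov pair. The models with kernels $(K,\Lambda)$ are in bijection with the pairs of positive definite matrix functions $(\Pi,\Sigma)$ on $\mathscr T$ such that*
$$\Sigma(s)K(s,t)=\Lambda(s,t)\Pi(t)\quad\text{for }s\ge t,\qquad \Pi^{-1}+\Sigma=P^{-1}.\tag{2.8}$$
*Such functions extend absolutely continuously to $[t_0,T]$. They are the Riccati solutions of the corresponding model, which is $(A+B\Sigma,B,M,\Pi(t_0),\Sigma(T))$.*

*Proof.* By Lemma 1, the Riccati solutions of a model with these kernels satisfy (2.8), and they determine the model through the stated formula.

Conversely, assume (2.8) and put $D=I+\Pi\Sigma$. The second condition gives $\Pi=DP$. The first, at $s=t$, then gives $\Sigma=SD$. For $s\geq t$ it now reads $D(s)\Phi_A(s,t)=\Phi_C(s,t)D(t)$. Hence $D$, $\Pi$ and $\Sigma$ extend absolutely continuously to $[t_0,T]$, and $D'=CD-DA$. Differentiating $\Pi=DP$ and $\Sigma=SD$ with (2.4) yields (2.6).

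It remains to show that the two candidates for the drift coincide, that is, that $E:=(A+B\Sigma)-(C+\Pi M)$ vanishes. The first equation of (2.6) reads
$$\Pi'=C\Pi+\Pi C^*+\Pi M\Pi+B+\Pi E^*.$$
As $\Pi'$ is symmetric, $\Pi E^*=E\Pi$. Computing $(\Pi\Sigma)'$ from (2.6), we then find
$$0=(\Pi\Sigma)'-(CD-DA)=E+\Pi E^*\Sigma=ED .$$
So $E=0$. With $F=A+B\Sigma=C+\Pi M$, equations (2.6) become (2.1). By Lemma 1, the resulting model has the given $A,C,P,S$, hence the given kernels. ∎

## 3 UNIQUENESS UP TO THE SIGN OF A FRICTION

### 3.1 AN OSCILLATOR AND ITS GENERALIZATION

Consider the oscillator $q''+\beta q'+q=\dot w$, whose velocity is observed. With $x=(q,q')$ we have $B=M=\operatorname{diag}(0,1)$ and $F=\Omega-\beta B$, where $\Omega$ is skew-symmetric. In steady state, $\Pi=\Sigma=(\sqrt{1+\beta^2}-\beta)I$, so that
$$A=C=\Omega-\sqrt{1+\beta^2}\,B,\qquad P=S=\frac{I}{2\sqrt{1+\beta^2}} .$$
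These expressions are even in $\beta$. The damped oscillator and the amplified one have the same two kernels. We will see that this is the only mechanism of non-uniqueness.

**Definition 2.** A *friction block* is a model of positive dimension for which there are a constant $\beta>0$ and a constant matrix $\sigma=\operatorname{diag}(\pm1)$ such that
$$F=-\beta B\sigma,\qquad M=\sigma B\sigma,\qquad Z\sigma Z+2\beta Z=\sigma\quad\text{for }Z=\Pi_0\text{ and }Z=\Sigma_T .\tag{3.1}$$

Here $B(t)\succeq 0$ is arbitrary. Writing $H=G^*\sigma$, the possibly indefinite energy $\frac12\langle\sigma x,x\rangle$ has derivative $\langle u,Hx\rangle-\beta\|Hx\|^2$ along $x'=Fx+Gu$. The block is thus a lossless system with a friction acting through its own input and output. The oscillator takes this form in the coordinates rotating with $\Omega$.

### 3.2 COMPARING TWO MODELS

Let $\mathfrak m$ be regular and $\tilde{\mathfrak m}\in\mathfrak F(\mathfrak m)$. Put $X=\tilde\Sigma-\Sigma$, $Y=\tilde\Pi-\Pi$ and $\bar F=(F+\tilde F)/2$. The two models share $A,C,B,M,P,S$. Therefore
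$$\tilde F-F=BX=YM,\tag{3.2}$$
and, by (2.7),
$$X=\Pi^{-1}-\tilde\Pi^{-1},\qquad Y=\Sigma^{-1}-\tilde\Sigma^{-1}\qquad\text{on }\mathscr T.\tag{3.3}$$
Multiplying out gives
$$YX=W+W^{-1}-2I=V+V^{-1}-2I,\qquad W=\tilde\Pi\Pi^{-1},\quad V=\Sigma^{-1}\tilde\Sigma .\tag{3.4}$$
Finally, for both models (2.1) can be written as
$$-\Sigma'=\Sigma A+A^*\Sigma+\Sigma B\Sigma+M,\qquad\Pi'=C\Pi+\Pi C^*+\Pi M\Pi+B.\tag{3.5}$$
By subtraction,
$$-X'=X\bar F+\bar F^*X,\qquad Y'=\bar FY+Y\bar F^* .\tag{3.6}$$

**Theorem 3.** *A regular model shares its two kernels with another model if and only if, after a change of coordinates, it is the direct sum of a friction block and of another model, possibly of dimension zero.*

*Proof.* Suppose that $\tilde{\mathfrak m}\ne\mathfrak m$ lies in the fiber, so that $(X,Y)\not\equiv0$. Apply to both models the change of coordinates $\Phi_{\bar F}(t,t_0)^{-1}$. Then $\bar F=0$. By (3.6) the matrices $X,Y$ are constant, and by (3.2) $F=-\frac12BX$.

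Let $N=YX$. At any $t\in\mathscr T$, the matrix $W$ is diagonalizable with positive eigenvalues. By (3.4), $N$ is diagonalizable with nonnegative eigenvalues. A constant change of coordinates acts on $N$ by similarity, so we may assume $N$ diagonal.

The matrices $NY$ and $XN$ are symmetric. So are $NB=YMY$ and $MN=XBX$, by (3.2), and $N\Pi$ and $\Sigma N$, by (3.4). Hence $X,Y,B,M,\Pi,\Sigma$ all commute with $N$, and both models split along the eigenspaces of $N$.

On the kernel of $N$, (3.4) gives $W=I$, so $X=Y=0$. There is therefore an eigenspace on which $N=4\beta^2I$ with $\beta>0$. On it $X$ is invertible, and a constant change of coordinates brings it to $X=2\beta\sigma$. Then $Y=2\beta\sigma$ and $F=-\beta B\sigma$, and (3.2) gives $M=\sigma B\sigma$. By (3.3), both $Z=\Pi(t)$ and $Z=\Sigma(t)$ satisfy
$$(Z+2\beta\sigma)(Z^{-1}-2\beta\sigma)=I,$$
which is equivalent to $Z\sigma Z+2\beta Z=\sigma$. This identity extends to the endpoints by continuity. The summand is a friction block.

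Conversely, kernels of direct sums are direct sums, so it suffices to treat a friction block. By (3.1), $\Pi_0$ and $\Sigma_T$ are invertible. By (3.5), $\Pi$ and $\Sigma$ are then positive definite on $[t_0,T]$. The Riccati equations read
$$\Pi'=(1+\beta^2)B-(\Pi+\beta\sigma)M(\Pi+\beta\sigma),\qquad-\Sigma'=(1+\beta^2)M-(\Sigma+\beta\sigma)B(\Sigma+\beta\sigma).$$
Clearly $\Pi+2\beta\sigma$ solves the first equation with $\beta$ replaced by $-\beta$. So does $Z=\sigma\Pi^{-1}\sigma$, since
$$Z'=-(1+\beta^2)ZMZ+(\sigma+\beta Z)M(\sigma+\beta Z)=(1+\beta^2)B-(Z-\beta\sigma)M(Z-\beta\sigma).$$
By (3.1) these two solutions agree at $t_0$, hence everywhere. The same argument applies to $\Sigma$. Thus
$$\tilde\Pi:=\Pi+2\beta\sigma=\sigma\Pi^{-1}\sigma\succ0,\qquad\tilde\Sigma:=\Sigma+2\beta\sigma=\sigma\Sigma^{-1}\sigma\succ0$$
are the Riccati solutions of the model $(\beta B\sigma,B,M,\tilde\Pi(t_0),\tilde\Sigma(T))\neq\mathfrak m$. This model has the same $A$ and $C$ as $\mathfrak m$. Moreover $\tilde\Pi^{-1}=\sigma\Pi\sigma=\Pi^{-1}-2\beta\sigma$, and likewise for $\tilde\Sigma$. By (2.7) it has the same $P$ and $S$, hence the same kernels. ∎

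The boundary matrices of a friction block are invertible, so we deduce immediately:

**Corollary 3.1.** *A regular model with $\Sigma_T=0$ or $\Pi_0=0$ is determined by $(K,\Lambda)$ among all models.*

When $\Sigma_T=0$, the reconstruction is explicit. One integrates the first equation of (3.5) backward from $0$, then sets $F=A+B\Sigma$ and $\Pi=(P^{-1}-\Sigma)^{-1}$.

## 4 IDENTIFYING THE SET OF MODELS

Theorem 3 compares models two at a time, and the splitting depends on the pair. It does not describe the fiber, which may be a continuum. To do so we use the symmetries of the kernels. Throughout this section $\mathfrak m$ is regular.

### 4.1 A GRADED ALGEBRA ATTACHED TO THE KERNELS

We write $2n\times2n$ matrices in $n\times n$ blocks. We call the block-diagonal ones *even* and the block-antidiagonal ones *odd*. Set
$$\mathbb K(s,t)=\begin{pmatrix}0&K(s,t)\\\Lambda(s,t)&0\end{pmatrix},\quad\tau=\begin{pmatrix}0&I\\I&0\end{pmatrix},\quad\gamma=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad\omega^\dagger=\tau\omega^*\tau .$$
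For $s,t\in\mathscr T$, the matrix $\mathbb K(s,t)$ is invertible and $\mathbb K(s,t)^\dagger=\mathbb K(t,s)$. The words self-adjoint and unitary will refer to $\dagger$. An odd matrix is self-adjoint exactly when its two blocks are symmetric.

Let $\mathcal A$ be the set of multiplication operators commuting with the kernel $\mathbb K$:
$$\mathcal A=\{\omega:\mathscr T\to\mathbb R^{2n\times2n}\mid\omega(s)\mathbb K(s,t)=\mathbb K(s,t)\omega(t)\ \text{ for all }s,t\in\mathscr T\}.$$

**Lemma 4.** *The set $\mathcal A$ is a unital algebra, stable under $\dagger$ and under taking even and odd parts. For $t\in\mathscr T$ and $\Gamma=\operatorname{diag}(P(t),S(t))$, the map $\omega\mapsto\Gamma^{-1/2}\omega(t)\Gamma^{1/2}$ is an injective homomorphism which turns $\dagger$ into transposition.*

*Proof.* The first statement holds because $\mathbb K$ is odd and $\mathbb K(s,t)^\dagger=\mathbb K(t,s)$. Injectivity follows from $\omega(s)=\mathbb K(s,t)\omega(t)\mathbb K(s,t)^{-1}$. Since $\omega(t)^\dagger$ commutes with $\mathbb K(t,t)=\Gamma\tau$, we have $\omega(t)^\dagger\Gamma=\Gamma\omega(t)^*$, which is the last claim. ∎

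Thus $\mathcal A$ is a finite-dimensional graded real $C^*$-algebra, which depends only on the kernels. The model itself is encoded by two odd self-adjoint functions,
$$\theta=\begin{pmatrix}0&\Pi\\-\Pi^{-1}&0\end{pmatrix},\qquad\varphi=\begin{pmatrix}0&-\Sigma^{-1}\\\Sigma&0\end{pmatrix},\qquad\theta^2=\varphi^2=-I .$$
By (2.7) and (2.8), and by applying $\dagger$,
$$\theta(t)-\varphi(t)=\gamma\,\mathbb K(t,t)^{-1},\tag{4.1}$$
$$\varphi(s)\mathbb K(s,t)=\mathbb K(s,t)\theta(t)\ \ (s\ge t),\qquad\theta(s)\mathbb K(s,t)=\mathbb K(s,t)\varphi(t)\ \ (s\le t).\tag{4.2}$$
We say that an odd function *supercommutes* with $\mathcal A$ if it commutes pointwise with the even elements of $\mathcal A$ and anticommutes with the odd ones.

**Lemma 5.** *There is a unique odd self-adjoint $c\in\mathcal A$ such that $\theta-c$ supercommutes with $\mathcal A$. The function $\varphi-c$ supercommutes with $\mathcal A$ as well.*

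*Proof.* By (4.1), $\theta-\varphi$ supercommutes with $\mathcal A$, so the second claim follows from the first. For the same reason, for $\omega\in\mathcal A$ even (upper sign) or odd (lower sign),
$$d\omega:=\theta\omega\mp\omega\theta=\varphi\omega\mp\omega\varphi .$$
These two expressions and (4.2) give $d\omega(s)\mathbb K(s,t)=\mathbb K(s,t)d\omega(t)$, both for $s\ge t$ and for $s\le t$. Hence $d\omega\in\mathcal A$.

Take all traces at one fixed time in $\mathscr T$. By Lemma 4, $\operatorname{tr}(\omega\omega^\dagger)>0$ for $\omega\ne0$, so the trace form is nondegenerate on $\mathcal A$. Define $c\in\mathcal A$ by
$$\operatorname{tr}(c\omega)=\operatorname{tr}(\theta\omega)\qquad\text{for all }\omega\in\mathcal A .$$
The elements $c^\dagger$ and $-\gamma c\gamma$ satisfy the same relation, so $c$ is self-adjoint and odd. The function $\eta=(\theta-c)\omega\mp\omega(\theta-c)$ belongs to $\mathcal A$ because $d\omega$ does. For every $\omega_1\in\mathcal A$,
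$$\operatorname{tr}(\eta\omega_1)=\operatorname{tr}\big((\theta-c)(\omega\omega_1\mp\omega_1\omega)\big)=0 .$$
So $\eta=0$, which proves existence.

The difference of two solutions is a self-adjoint element of $\mathcal A$ which anticommutes with itself. Its square is zero, so it vanishes. ∎

We call $c=c(\mathfrak m)$ the *friction* of the model. For the oscillator of Section 3.1, $c=-\beta\tau$.

### 4.2 MODELS AS SQUARE ROOTS

**Theorem 6.** *Let $\mathfrak m$ be regular, with friction $c$. The map $\tilde{\mathfrak m}\mapsto c(\tilde{\mathfrak m})$ is a bijection from $\mathfrak F(\mathfrak m)$ onto*
$$\{\tilde c\in\mathcal A\mid\tilde c\text{ is odd and self-adjoint},\ \tilde c^{\,2}=c^2\}.\tag{4.3}$$
*If $\tilde c-c=\begin{pmatrix}0&Y\\X&0\end{pmatrix}$, then $X,Y$ extend continuously to $[t_0,T]$ and the corresponding model is*
$$(F+BX,\ B,\ M,\ \Pi_0+Y(t_0),\ \Sigma_T+X(T)).\tag{4.4}$$
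*In particular, the kernels determine $\mathfrak m$ if and only if $c=0$.*

*Proof.* Put $\rho=\theta-c$. For every odd $\tilde c\in\mathcal A$, Lemma 5 gives
$$(\rho+\tilde c)^2=\rho^2+\tilde c^{\,2}=-I+\tilde c^{\,2}-c^2 .\tag{4.5}$$
The same identity holds with $\varphi-c$ in place of $\rho$.

Let $\tilde{\mathfrak m}\in\mathfrak F(\mathfrak m)$. By (4.1), $\delta:=\tilde\theta-\theta=\tilde\varphi-\varphi$. Subtracting the relations (4.2) for the two models shows that $\delta\in\mathcal A$. By uniqueness in Lemma 5, $\tilde c:=c(\tilde{\mathfrak m})=c+\delta$, that is, $\tilde\theta=\rho+\tilde c$. Since $\tilde\theta^2=-I$, (4.5) gives $\tilde c^{\,2}=c^2$. The blocks of $\delta$ are $Y=\tilde\Pi-\Pi$ and $X=\tilde\Sigma-\Sigma$. This proves (4.4) and injectivity.

Conversely, let $\tilde c$ belong to (4.3), and let $X,Y$ be the blocks of $\delta=\tilde c-c$. Put $\tilde\Pi=\Pi+Y$ and $\tilde\Sigma=\Sigma+X$. By (4.5), $(\theta+\delta)^2=(\varphi+\delta)^2=-I$. This says that the symmetric matrices $\tilde\Pi,\tilde\Sigma$ are invertible and satisfy (3.3). Hence (3.4) holds too.

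We check that they are positive definite. By Lemma 4, $\delta^2=\operatorname{diag}(YX,XY)$ has nonnegative spectrum. The eigenvalues $w$ of $W=\tilde\Pi\Pi^{-1}$ are real, and (3.4) gives $(w-1)^2/w\ge0$. So $w>0$ and $\tilde\Pi\succ0$. The same argument with $V$ gives $\tilde\Sigma\succ0$.

Finally, $\delta\in\mathcal A$ implies $X(s)K(s,t)=\Lambda(s,t)Y(t)$, and (3.3) implies $\tilde\Pi^{-1}+\tilde\Sigma=P^{-1}$. Thus $(\tilde\Pi,\tilde\Sigma)$ satisfies (2.8). Theorem 2 provides a model in the fiber, whose friction is $\tilde c$.

For the last statement, (4.3) always contains $c$ and $-c$, and it reduces to $\{0\}$ if $c=0$. ∎

The set (4.3) is compact and (4.4) is affine in $\tilde c$. The bijection is therefore a homeomorphism when the coefficients carry the $L^1$ topology.

### 4.3 THE TEN SYMMETRIC SPACES

Let $\mathbb H$ denote the quaternions and $Sp(d)$ the compact symplectic group. Write $\mathrm{Gr}(\mathbb D^d)$ for the set of subspaces of $\mathbb D^d$ of all dimensions. We consider the following ten families, with $d\ge1$:
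$$\begin{gathered}O(d),\quad U(d),\quad Sp(d),\qquad\mathrm{Gr}(\mathbb R^d),\quad\mathrm{Gr}(\mathbb C^d),\quad\mathrm{Gr}(\mathbb H^d),\\O(2d)/U(d),\quad Sp(d)/U(d),\quad U(d)/O(d),\quad U(2d)/Sp(d).\end{gathered}\tag{4.6}$$

**Theorem 7.**

1. *The fiber of a regular model is homeomorphic to a finite product of spaces from (4.6), the empty product being a point.*
2. *Every such product is homeomorphic to the fiber of a regular model with $B=M=I$.*
3. *In dimension $n$, the fiber of a regular model contains at most $2^n$ models up to a change of coordinates. This bound is attained for every $n$.*

*Proof.* Item 2 is proved in Appendix A.1. For the others, we may assume $c\ne0$.

*Reduction to an algebra with an involutive automorphism.* Let $e$ be the spectral projection of $c^2$ on its nonzero eigenvalues. It is a polynomial in $c^2$, hence even. The elements of $e\mathcal Ae$ commuting with $c^2$ form a graded algebra with unit $e$. In it, $c$ is invertible and $c^2$ is central. It contains the set (4.3), since a self-adjoint $\tilde c$ commutes with $\tilde c^{\,2}$ and has the same kernel.

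Let $\mathcal B$ be the even part of this algebra. Then $\alpha(b)=cbc^{-1}$ is an involutive automorphism of $\mathcal B$ commuting with $\dagger$. Every odd element can be written $\tilde c=uc$ with $u\in\mathcal B$. It is self-adjoint exactly when $\alpha(u)=u^\dagger$, and in that case $\tilde c^{\,2}=cu^\dagger uc$. So (4.3) is identified with
$$\mathcal X(\mathcal B,\alpha)=\{u\in\mathcal B\mid u^\dagger u=e,\ \alpha(u)=u^\dagger\}.\tag{4.7}$$
A unitary $g\in\mathcal B$ acts by $\tilde c\mapsto g\tilde cg^\dagger$, that is, by $u\mapsto gu\,\alpha(g)^\dagger$.

*Classification.* A finite-dimensional real $C^*$-algebra is a product of matrix algebras over $\mathbb D=\mathbb R,\mathbb C$ or $\mathbb H$, with the conjugate transpose as involution (Goodearl, 1982). The automorphism $\alpha$ permutes the factors of $\mathcal B$, and $\mathcal X$ is a product over the orbits of this permutation.

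If $\alpha$ exchanges two factors, we identify them through $\alpha$. Then $u=(u_1,u_1^\dagger)$ with $u_1$ an arbitrary unitary. This gives $O(d)$, $U(d)$ or $Sp(d)$, with a transitive action.

If $\alpha$ preserves a factor, the Skolem–Noether theorem gives $\alpha(b)=vbv^{-1}$, where $v$ is linear, or possibly antilinear when $\mathbb D=\mathbb C$. Since $\alpha$ commutes with $\dagger$, we may take $v$ isometric. Since $\alpha$ is involutive, $v^2$ is central. In the complex linear case we rescale $v$ so that $v^2=1$. In all other cases $v^2=\pm1$. As $(uv)^2=u\,\alpha(u)v^2$, the map $u\mapsto uv$ identifies the solutions with the isometries of the same kind as $v$ whose square is $v^2$. The action becomes conjugation. The cases are as follows.

| Isometry $uv$ | $\mathbb D$ | Space, for a suitable $d$ | Number of orbits |
|---|---|---|---|
| linear, square $+1$ | $\mathbb R,\mathbb C,\mathbb H$ | $\mathrm{Gr}(\mathbb D^d)$ | $d+1$ |
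| linear, square $-1$ | $\mathbb R$ | $O(2d)/U(d)$ | 1 |
| linear, square $-1$ | $\mathbb H$ | $Sp(d)/U(d)$ | 1 |
| antilinear, square $+1$ | $\mathbb C$ | $U(d)/O(d)$ | 1 |
| antilinear, square $-1$ | $\mathbb C$ | $U(2d)/Sp(d)$ | 1 |

This proves item 1.

*Counting.* If the Grassmannian factors have sizes $d_i$, there are $\prod(d_i+1)\le2^{\sum d_i}$ orbits. The algebra $\mathcal B$ contains $\sum d_i$ nonzero, pairwise orthogonal, self-adjoint projections. At a fixed time, each has the form $\operatorname{diag}(p,p^*)$ with $p$ a nonzero idempotent of $\mathbb R^n$. Hence $\sum d_i\le n$.

Two models in one orbit differ by a change of coordinates. Indeed, $\hat g=g+I-e$ is an even unitary of $\mathcal A$, so $\hat g=\operatorname{diag}(J,J^{-*})$. Membership in $\mathcal A$ says that $J$ preserves both kernels. It also gives $J(s)\Phi_A(s,t)=\Phi_A(s,t)J(t)$, so $J$ extends to a change of coordinates on $[t_0,T]$. This change sends $\tilde\theta=\rho+\tilde c$ to $\hat g\tilde\theta\hat g^{-1}=\rho+g\tilde cg^\dagger$, as required.

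For sharpness, take $n$ scalar friction blocks with $B=M=\sigma=1$ and distinct $\beta_i>0$. Reversing any subset of the frictions preserves the kernels. The spectrum of $\Pi\Sigma$ consists of the numbers $(\sqrt{1+\beta_i^2}\mp\beta_i)^2$. It is invariant under changes of coordinates and distinguishes the $2^n$ choices. ∎

## 5 COMPLEMENTS ON THE SIGNAL AND NOISE KERNELS

We now return to a system $(F,G,H,\Pi_0,\Sigma_T)$ and suppose that we only know
$$k(s,t)=H(s)K(s,t)H(t)^*,\qquad\ell(s,t)=G(s)^*\Lambda(s,t)G(t).$$
These kernels do not depend on the state coordinates. The first is the error covariance of the signal $Hx$, and the second is the covariance of the smoothed estimate of the plant noise. For a time-invariant scalar transfer function in steady state, both depend only on its modulus, so the phase is lost. We show that this loss is exceptional among time-varying systems.

### 5.1 A LAX EQUATION

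We assume that the kernels display the full dimension of the state:

**(R)** For every $r\in\mathscr T$, the integral operators from $L^2(t_0,r)$ to $L^2(r,T)$ with kernels $k$ and $\ell$ have rank $n$.

Introduce a parameter $\zeta$ in the Hamiltonian matrix,
$$\mathcal H_\zeta=\mathbf F-\zeta(\mathbf B+\mathbf M),\qquad\mathbf F=\begin{pmatrix}F&0\\0&-F^*\end{pmatrix},\quad\mathbf B=\begin{pmatrix}0&B\\0&0\end{pmatrix},\quad\mathbf M=\begin{pmatrix}0&0\\M&0\end{pmatrix},$$
and consider the Lax equation
$$U'=\mathcal H_\zeta U-U\mathcal H_\zeta\quad\text{for all }\zeta\ne0,\qquad U(t,\zeta)=\sum_{j=-2}^{2}\zeta^jU_j(t).\tag{5.1}$$

**Theorem 8.**

1. *Assume (R), and that all solutions of (5.1) are multiples of the identity. Then every system of dimension $n$ with the same $k$ and $\ell$ defines the same model up to a change of coordinates.*
2. *For any positive dimensions of the state, noise and observation, the assumption on (5.1) holds for an open dense set of $(F,G,H)\in L^1\times L^2\times L^2$.*

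*Proof.* Item 2 is proved in Appendix A.2. For item 1, let $\Phi=\Phi_A(\cdot,t_0)$ and
$$\Psi=\begin{pmatrix}I&0\\\Sigma&I\end{pmatrix}\begin{pmatrix}I&-P\\0&I\end{pmatrix}\begin{pmatrix}\Phi&0\\0&\Phi^{-*}\end{pmatrix}.$$
This matrix is symplectic, and (2.1) and (2.4) give $\Psi'=\mathcal H_1\Psi$. Write vectors of $\mathbb R^{2n}$ as $(\mu,\nu)$. The first $n$ columns of $\Psi$ span $\{\nu=\Sigma\mu\}$. Since $I-P\Sigma=D^{-1}$, the last $n$ span $\{\mu=-\Pi\nu\}$. Put $(y_+,y_-)=(H,0)\Psi$ and $(v_+,v_-)=(0,G^*)\Psi$. By Lemma 1,
$$k(s,t)=-y_+(s)y_-(t)^*,\qquad\ell(s,t)=v_+(s)v_-(t)^*\qquad(s\ge t).$$

Consider a second system with the same $k,\ell$. Two factorizations of an operator of rank $n$ through $\mathbb R^n$ differ by an invertible matrix. So for each $r$ there is $a\in GL_n(\mathbb R)$ with $\tilde y_+=y_+a$ on $(r,T)$ and $\tilde y_-=y_-a^{-*}$ on $(t_0,r)$. The columns of $y_+$ are independent on every $(r,T)$, so $a$ does not depend on $r$. In the same way $\tilde v_+=v_+b$ and $\tilde v_-=v_-b^{-*}$ for a constant $b$. Define the symplectic matrices
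$$g_1=\tilde\Psi\operatorname{diag}(a^{-1},a^*)\Psi^{-1},\qquad g_2=\tilde\Psi\operatorname{diag}(b^{-1},b^*)\Psi^{-1}.$$
Both intertwine the two Hamiltonian systems, in the sense that $g'=\tilde{\mathcal H}_1g-g\mathcal H_1$. Moreover $(\tilde H,0)g_1=(H,0)$ and $(0,\tilde G^*)g_2=(0,G^*)$.

With $\mathbb J=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$, we have $\mathbf M=\mathbb J(H,0)^*(H,0)$ and $\mathbf B=-\mathbb J(0,G^*)^*(0,G^*)$. As $g_i\mathbb Jg_i^*=\mathbb J$, we obtain $g_1\mathbf M=\tilde{\mathbf M}g_1$ and $g_2\mathbf B=\tilde{\mathbf B}g_2$. Hence $g_1$ still intertwines the two systems when $M,\tilde M$ are multiplied by $\zeta^2$, and $g_2$ does when $B,\tilde B$ are.

Let $\Delta=\operatorname{diag}(\zeta I,I)$. Since
$$\Delta(\mathbf F-\mathbf B-\zeta^2\mathbf M)\Delta^{-1}=\mathcal H_\zeta=\Delta^{-1}(\mathbf F-\zeta^2\mathbf B-\mathbf M)\Delta,$$
both $\Delta g_1\Delta^{-1}$ and $\Delta^{-1}g_2\Delta$ intertwine $\mathcal H_\zeta$ with $\tilde{\mathcal H}_\zeta$. Therefore
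$$U=(\Delta g_1^{-1}\Delta^{-1})(\Delta^{-1}g_2\Delta)$$
is a symplectic solution of (5.1). By assumption $U=\pm I$, with a sign that is constant for $\zeta>0$. So $\Delta^{-2}g_2\Delta^2=\pm g_1$ does not depend on $\zeta>0$. This forces $g_2$ to be block-diagonal, say $g_2=\operatorname{diag}(J,J^{-*})$.

The intertwining relation now says that $J$ transforms $(F,B,M)$ into $(\tilde F,\tilde B,\tilde M)$. Finally, $g_2$ maps the spans of the first and last $n$ columns of $\Psi$ to those of $\tilde\Psi$. So $J$ also transforms $(\Pi_0,\Sigma_T)$ into $(\tilde\Pi_0,\tilde\Sigma_T)$. ∎

### 5.2 SECOND-ORDER EQUATIONS AND ELLIPTIC COEFFICIENTS

For time-invariant systems, $U=\mathcal H_\zeta$ solves (5.1), in agreement with the loss of phase. There are also time-varying exceptions. Write $\partial=d/dt$. To a scalar operator $L=\partial^2+a\partial+b$ with smooth coefficients, associate the system $Lq=\dot w$ in which $q$ is observed:
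$$F=\begin{pmatrix}0&1\\-b&-a\end{pmatrix},\qquad G=\begin{pmatrix}0\\1\end{pmatrix},\qquad H=(1,0).$$

**Proposition 9.** *Let $L_+\ne L_-$ be two such operators. If their systems have the same $k$ and $\ell$ for some choice of boundary matrices, then there are constants $\varepsilon\ne0$ and $\kappa$, and a function $a$, such that*
$$L_\pm=\partial^2+(a\pm\varepsilon)\partial+\tfrac12(a'-a^2+\kappa)\pm\varepsilon a,\qquad a''=2a^3-2\kappa a .\tag{5.2}$$
*Conversely, if $a$ is a solution bounded on $\mathbb R$ and $\varepsilon\neq0$, there are boundary matrices for which the two systems (5.2) have the same $k$ and $\ell$. The two models are not related by a change of coordinates.*

One may take $a(t)=m\operatorname{sn}(t,m)$, with modulus $0<m<1$ and $\kappa=(1+m^2)/2$, or its limit $a(t)=\tanh t$. The operator computation below is essentially that of Andrianov and Sokolov (2003, Section 4).

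*Proof.* By Aubin-Frankowski and Bensoussan (2022, Section 3), $K$ and $\Lambda$ are the Green kernels of
$$\mu'=F\mu-B\nu+l_\mu,\quad-\nu'=F^*\nu+M\mu-l_\nu,\quad\mu(t_0)=-\Pi_0\nu(t_0),\quad\nu(T)=\Sigma_T\mu(T).\tag{5.3}$$
Namely, as integral operators, $\mu=Kl_\nu$ when $l_\mu=0$, and $\nu=\Lambda l_\mu$ when $l_\nu=0$. Take $l_\nu=H^*f$ and $l_\mu=Gh$, and write $L^*$ for the formal adjoint. The differential equations become $\mu=(q,q')$, $\nu=(av-v',v)$ and
$$Lq=h-v,\qquad L^*v=q-f.\tag{5.4}$$
Hence $(1+L^*L)kf=f$, and $k(1+L^*L)q=q$ for $q\in C_c^\infty(\mathscr T)$. So $k$ determines $L^*L$. In the same way $\ell$ determines $LL^*$. Equality of the kernels thus implies
$$L_+^*L_+=L_-^*L_-,\qquad L_+L_+^*=L_-L_-^* .\tag{5.5}$$

Write $L_\pm=L\pm R$, with $L=\partial^2+a\partial+b$ and $R=\varepsilon\partial+p$, where $\varepsilon$ and $p$ are functions. Then (5.5) says that $R^*L$ and $LR^*$ are skew-adjoint. For an operator $\sum_{j\le3}p_j\partial^j$, this requires $2p_2=3p_3'$. Here we get $p-\varepsilon a=-\varepsilon'/2$ and $p-\varepsilon a=3\varepsilon'/2$ respectively. So $\varepsilon$ is a nonzero constant and $R=\varepsilon(\partial+a)$. Now
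$$\begin{aligned}\varepsilon^{-1}R^*L&=-\partial^3+(a^2-a'-b)\partial+ab-b',\\\varepsilon^{-1}LR^*&=-\partial^3+(a^2+2a'-b)\partial+a''+aa'+ab .\end{aligned}$$
These are skew-adjoint if and only if $2p_0=p_1'$ for each, that is,
$$2ab-b'=(a^2-a')',\qquad b'=-2ab .$$
This is equivalent to $2b=a'-a^2+\kappa$ together with $a''=2a^3-2\kappa a$. Thus (5.5) is equivalent to (5.2).

Conversely, let $a$ be a bounded solution on $\mathbb R$. All its derivatives are then bounded. Let $L$ now denote either of $L_\pm$. By coercivity on $H^2(\mathbb R)$, the operators $1+L^*L$ and $1+LL^*$ are isomorphisms from $H^{j+4}(\mathbb R)$ to $H^j(\mathbb R)$ for all $j\ge0$. For $f,h\in C_c^\infty(\mathscr T)$, we therefore have solutions of (5.4) on $\mathbb R$ for which $(\mu,\nu)$ vanishes at $\pm\infty$. They are given by $q=(1+L^*L)^{-1}f$ when $h=0$, and by $v=(1+LL^*)^{-1}h$ when $f=0$.

Outside $[t_0,T]$, the symplectic form of two solutions is constant and $\langle\mu,\nu\rangle'=-q^2-v^2$. So the values at $T$ of the solutions vanishing at $+\infty$ form an isotropic subspace on which $\langle\mu,\nu\rangle$ is positive definite. Such a subspace lies in $\{\nu=\Sigma_T\mu\}$ for some $\Sigma_T\succeq0$. We choose $\Pi_0$ in the same way from the solutions vanishing at $-\infty$. The solutions above then satisfy (5.3). Hence $k$ and $\ell$ are the restrictions of the kernels of $(1+L^*L)^{-1}$ and $(1+LL^*)^{-1}$. By (5.5), they are the same for $L_+$ and $L_-$.

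A change of coordinates between the two models would preserve $M=H^*H$, hence $q$ up to a constant sign. The equations $L_\pm q=0$ would then have the same solutions, contradicting $L_+\ne L_-$. ∎

## 6 SUMMARY OF RESULTS

We asked how much of a model $(F,B,M,\Pi_0,\Sigma_T)$ is retained by its kernels. The answer rests on the identity $\Sigma(s)K(s,t)=\Lambda(s,t)\Pi(t)$ for $s\ge t$. It is linear in the two Riccati solutions, so the difference of two models with the same kernels is a symmetry of these kernels. The two-filter formula adds a single quadratic constraint, $\tilde c^{\,2}=c^2$. The table gathers the consequences.

| Data | Assumption | Conclusion |
|---|---|---|
| $K$ alone, or $\Lambda$ alone | regular | The model is never determined. |
| $K$ and $\Lambda$ | regular, with $\Sigma_T=0$ or $\Pi_0=0$ | The model is determined. |
| $K$ and $\Lambda$ | regular | The model is determined if and only if it has no friction block. The fiber is a product of spaces (4.6), with at most $2^n$ classes up to coordinates. |
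| $k$ and $\ell$ | (R), dimension $n$ fixed | The model is determined up to coordinates, unless (5.1) has a nonscalar solution. |

**Comparison with previous results on kernels and inverse problems:**

- Aubin-Frankowski and Bensoussan (2022) construct the map from models to pairs of kernels. On regular models, Theorem 2 describes its range and Theorems 3, 6 and 7 its fibers.
- Yu and Ni (2026) recover constant dynamics from one closed-loop matrix and its feedback gain, provided that the gain varies enough in time. Our data are different. We are given the two kernels but neither gain, and all coefficients may vary in time.
- Andrianov and Sokolov (2003) obtain a hidden symmetry from two intertwiners of scalar Schrödinger operators. Theorem 8 obtains one for systems with several inputs and outputs and no smoothness.

**Conclusion.** For regular models, the forward and backward kernels together retain everything except the orientation of a matched friction. All our statements concern exactly known kernels, and we have not studied stability under estimation errors. For the signal and noise kernels, the Lax equation is only shown to be necessary for non-uniqueness. A full classification in that setting remains open.

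## Appendix

### A.1 Realization of all products of symmetric spaces

We prove item 2 of Theorem 7. A point is obtained from Corollary 3.1. For the other products we proceed in two steps.

*A family of models.* Let $\mathcal V$ be a space of symmetric $n\times n$ matrices. Let $\mathcal Y$ be the set of symmetric involutions anticommuting with $\mathcal V$, and assume it nonempty. Choose a continuous function $E$ whose values span $\mathcal V$, with $E(t_0)=0$. For $\sigma\in\mathcal Y$, define the regular model $\mathfrak m_\sigma$ by
$$F=E-\sigma,\qquad B=M=I,\qquad\Pi_0=\Sigma_T=\sqrt2I-\sigma=(\sqrt2I+\sigma)^{-1}.$$
We claim that its fiber is $\{\mathfrak m_{\tilde\sigma}\mid\tilde\sigma\in\mathcal Y\}$.

By Aubin-Frankowski and Bensoussan (2022, Section 4), $K$ and $\Lambda$ are the reproducing kernels of $H^1(t_0,T;\mathbb R^n)$ for the respective squared norms
$$\begin{gathered}\langle\Pi_0^{-1}x(t_0),x(t_0)\rangle+\langle\Sigma_Tx(T),x(T)\rangle+\int_{t_0}^T\big(\|x'-Fx\|^2+\|x\|^2\big)dt,\\\langle\Pi_0x(t_0),x(t_0)\rangle+\langle\Sigma_T^{-1}x(T),x(T)\rangle+\int_{t_0}^T\big(\|x'+F^*x\|^2+\|x\|^2\big)dt .\end{gathered}$$
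Since $\langle Ex,\sigma x\rangle=0$, we have $\|x'\mp Fx\|^2=\|x'\mp Ex\|^2+\|x\|^2\pm\langle\sigma x,x\rangle'$. The two squared norms therefore equal
$$\sqrt2\big(\|x(t_0)\|^2+\|x(T)\|^2\big)+\int_{t_0}^T\big(\|x'\mp Ex\|^2+2\|x\|^2\big)dt .$$
They do not depend on $\sigma$, so all the $\mathfrak m_\sigma$ have the same kernels.

Conversely, let $\tilde{\mathfrak m}\in\mathfrak F(\mathfrak m_\sigma)$. By (3.2), $X=Y=\tilde F-F$, so $\bar F$ is symmetric. Then (3.6) shows that $X$ is constant and that $\tilde F^2-F^2=X\bar F+\bar FX=0$. With $\tilde\sigma=\sigma-X$, this reads $(E-\tilde\sigma)^2=E^2+I$. At $t_0$ we get $\tilde\sigma^2=I$, and then $E\tilde\sigma+\tilde\sigma E=0$ at all times. So $\tilde\sigma\in\mathcal Y$. The boundary matrices of $\tilde{\mathfrak m}$ both equal $\sqrt2I-\sigma+X$, so $\tilde{\mathfrak m}=\mathfrak m_{\tilde\sigma}$.

*Choice of $\mathcal V$.* By the classification in Section 4.3, every nonempty product of spaces (4.6) is of the form $\mathcal X(\mathcal B,\alpha)$ for some finite-dimensional real $C^*$-algebra $\mathcal B$ with an involutive automorphism $\alpha$. Represent $\mathcal B$ faithfully and unitally on a Euclidean space $\mathcal E_0$, with $\dagger$ acting as transposition and each irreducible summand repeated at least twice. Let it act on $\mathcal E=\mathcal E_0\oplus\mathcal E_0$ by $\operatorname{diag}(b,\alpha(b))$. Then $w=\begin{pmatrix}0&-I\\I&0\end{pmatrix}$ is orthogonal and skew-symmetric, and $w^{-1}bw=\alpha(b)$.

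The commutant $\mathcal B'$ is a product of matrix algebras of size at least two over $\mathbb R$, $\mathbb C$ or $\mathbb H$. It is thus generated by its symmetric elements. On $\mathcal E\oplus\mathcal E$, let $\mathcal V$ be spanned by
$$\begin{pmatrix}a&0\\0&-a\end{pmatrix}\quad(a=a^*\in\mathcal B')\qquad\text{and}\qquad\begin{pmatrix}0&w\\w^*&0\end{pmatrix}.$$
For a symmetric involution $\sigma$, anticommutation with the first matrix for $a=I$ means that $\sigma=\begin{pmatrix}0&u\\u^*&0\end{pmatrix}$ with $u$ orthogonal. Anticommutation for all $a$ means that $u\in\mathcal B''=\mathcal B$. Anticommutation with the last matrix means that $u^*=w^{-1}uw=\alpha(u)$. So $\mathcal Y$ is homeomorphic to $\mathcal X(\mathcal B,\alpha)$. ∎

### A.2 Generic absence of Lax pairs

We prove item 2 of Theorem 8. The trace of a solution of (5.1) is constant in time. It is therefore enough to exclude nonzero solutions with values in the finite-dimensional space $\mathcal P$ of traceless Laurent polynomials $\sum_{|j|\le2}\zeta^jU_j$. With $U_{-3}=0$, the equation splits into
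$$U_j'=[\mathbf F,U_j]-[\mathbf B+\mathbf M,U_{j-1}]\quad(|j|\le2),\qquad[\mathbf B+\mathbf M,U_2]=0 .$$
The five differential equations determine $U$ from $U(t_0)\in\mathcal P$. We need the linear map
$$\mathcal P\to L^1,\qquad U(t_0)\mapsto[\mathbf B+\mathbf M,U_2]$$
to be injective. This map depends analytically on $(F,G,H)$, and injectivity is an open condition. Suppose that it holds at one point. Composing with $\dim\mathcal P$ suitable linear functionals gives a determinant which is analytic and not identically zero, so injectivity holds on a dense set. It remains to find one example.

Take $F=0$. Let $\mathcal W\subset\mathcal P$ be the space of initial values whose solution of $U'=[\mathcal H_\zeta,U]$ stays in $\mathcal P$ for all piecewise constant $G,H$, on intervals of any length. It is invariant under these flows. By differentiation and linearity, it is invariant under $U\mapsto\zeta[\mathbf B,U]$ and $U\mapsto\zeta[\mathbf M,U]$ for all symmetric $B,M$.

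If $\mathcal W\ne0$, take an element of maximal degree in $\zeta$. Its leading coefficient must commute with all $\mathbf B$ and $\mathbf M$. It is then scalar, hence zero since it is traceless. This contradiction shows that $\mathcal W=0$.

Every nonzero element of $\mathcal P$ is thus driven out of $\mathcal P$ by some piecewise constant coefficients. We now concatenate such pieces. As long as some nonzero solution has stayed in $\mathcal P$, we append a piece that drives it out. Each step lowers the dimension of the space of surviving solutions, so the process stops. Rescaling time to $[t_0,T]$ gives the example. ∎

**Remark** (Genericity of the rank condition). For fixed $\Pi_0,\Sigma_T$, condition (R) says that the Gram determinants of $y_+,v_+$ on $(r,T)$ and of $y_-,v_-$ on $(t_0,r)$ are nonzero for every rational $r\in\mathscr T$. These determinants are analytic in $(F,G,H)$. They are nonzero for a chain of $n$ integrators, where a solution of the Hamiltonian system vanishes as soon as $H\mu$ or $G^*\nu$ vanishes on an interval. By Baire's theorem, the two assumptions of Theorem 8 hold together on a dense $G_\delta$ set.

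## References

A. A. Andrianov and A. V. Sokolov. Nonlinear supersymmetry in quantum mechanics: algebraic properties and differential representation. *Nuclear Physics B* 660, 2003. arXiv:hep-th/0301062.

P.-C. Aubin-Frankowski. Linearly constrained linear quadratic regulator from the viewpoint of kernel methods. *SIAM Journal on Control and Optimization* 59, 2021.

P.-C. Aubin-Frankowski and A. Bensoussan. The reproducing kernel Hilbert spaces underlying linear SDE estimation, Kalman filtering and their relation to optimal control. arXiv preprint, August 2022.

M. G. Bello, A. S. Willsky, B. C. Levy and D. A. Castañon. Smoothing error dynamics and their use in the solution of smoothing and mapping problems. *IEEE Transactions on Information Theory* 32, 1986.

F. Correa, V. Jakubský, L.-M. Nieto and M. S. Plyushchay. Self-isospectrality, special supersymmetry, and their effect on the band structure. arXiv:0801.1671, 2008.

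V. Geadah, J. Arbelaiz, H. Ritz, N. D. Daw, J. D. Cohen and J. W. Pillow. Inferring system and optimal control parameters of closed-loop systems from partial observations. arXiv:2502.15014, 2025.

K. R. Goodearl. *Notes on Real and Complex C\*-Algebras*. Shiva, 1982.

E. A. Jonckheere and L. M. Silverman. A new set of invariants for linear systems: application to reduced order compensator design. *IEEE Transactions on Automatic Control* 28, 1983.

T. Kailath, A. H. Sayed and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

R. E. Kalman. When is a linear control system optimal? *Journal of Basic Engineering* 86, 1964.

M. Karoubi. *K-Theory: An Introduction*. Springer, 1978.

A. Kitaev. Periodic table for topological insulators and superconductors. *AIP Conference Proceedings* 1134, 2009.

M. Kurisaki. Pathwise representation of the smoothing distribution in continuous-time linear Gaussian models. arXiv:2601.01805, 2026.

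A. Lindquist and G. Picci. *Linear Stochastic Systems*. Springer, 2015.

R. Mattila, C. R. Rojas, V. Krishnamurthy and B. Wahlberg. Inverse filtering for hidden Markov models with applications to counter-adversarial autonomous systems. arXiv:2001.11809, 2020.

P. Opdenacker and E. A. Jonckheere. LQG balancing and reduced LQG compensation of symmetric passive systems. *International Journal of Control* 41, 1985.

C. T. C. Wall. Graded Brauer groups. *Journal für die reine und angewandte Mathematik* 213, 1964.

M. Yu and Y.-H. Ni. Structure and conditioning in finite-horizon continuous-time inverse linear quadratic regulation with unknown dynamics. arXiv:2608.11932, 2026.
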